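# REDUCING MATCHING FORESTS TO MATCHINGS

Claude

*Autonomous unpublished manuscript*

A *matching forest* in a mixed graph is the union of a branching and a matching that covers only roots of the branching. It is *perfect* if the matching covers all these roots.

Schrijver expressed the maximum size of a matching forest through the maximum size of a matching in an auxiliary undirected graph. We show that approximate counting and weighted optimization can also be reduced to undirected graphs.

Our main result is a randomized polynomial-time reduction from approximately counting perfect matching forests, with nonnegative rational weights given in binary, to approximately counting perfect matchings. Together with the approximation scheme for perfect matchings in a recent preprint of OpenAI, it gives fully polynomial randomized approximation schemes for the numbers of perfect and of maximum-weight matching forests in any mixed graph. The proof rests on a probabilistic version of Schrijver's exchange property.

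We also reduce the maximum-weight matching forest problem, in time $O(m+n\log n)$, to one weighted matching problem of linear size.

## 1. Introduction

Matching forests were introduced by Giles [10] to treat matchings and branchings together. Giles described their convex hull, and Schrijver [20] proved that this description is totally dual integral. In the last section of [20], Schrijver showed that a matching forest of maximum *size* can be obtained from one matching problem in an undirected graph.

We ask how far such a reduction can be taken. Do the directed edges make it harder to optimize a weight function? Above all, do they make it harder to count? We prove that for optimization and for approximate counting they do not.

We first fix terminology. A *mixed graph* $G=(V,E,A)$ has a set $E$ of undirected edges and a set $A$ of directed edges. Parallel edges are allowed and loops are not. Put $n:=|V|$ and $m:=|E\cup A|$. The *head* of a directed edge $(u,v)$ is $v$, and an undirected edge has both its ends as heads.

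A *branching* is a set $B\subseteq A$ of edges with distinct heads that contains no directed circuit. Its *root set* $R(B)$ consists of the vertices that are not heads of its edges. For a matching $M\subseteq E$, let $VM$ be the set of vertices it covers. Then $M\cup B$ is a *matching forest* if $VM\subseteq R(B)$, and it is *perfect* if $VM=R(B)$.

For $w:E\cup A\to\mathbb Q_+$ write $w^F:=\prod_{e\in F}w(e)$, and define

$$Z(G,w):=\sum_{F\text{ perfect matching forest}}w^F. \tag{1}$$

If $A=\emptyset$ this counts perfect matchings, so exact evaluation is #P-hard (Valiant [24]). An *FPRAS* for a quantity is a randomized algorithm that estimates it within relative error $\delta$, with probability at least $3/4$, in time polynomial in the input size and $1/\delta$. A recent preprint of OpenAI [18] (see also Liu and Meng [15]) proves:

(2) there is an FPRAS for the number of perfect matchings in a simple undirected graph.

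In Section 4 we turn any algorithm as in (2) into an FPRAS for $Z(G,w)$. The reduction uses the algorithm only as a subroutine, and its proof is independent of [18]. With (2), we obtain an FPRAS for the number of perfect matching forests and one for the number of matching forests of maximum weight.

The closest earlier results are these. Branchings with a given root set are counted by a determinant (Tutte [23]). Approximation schemes were found for all matchings by Jerrum and Sinclair [12], for bipartite perfect matchings by Jerrum, Sinclair and Vigoda [13], and for common bases of two matroids by OpenAI [19] and by Chen and Liu [3].

Chen and Liu also treat rainbow matchings and degree-bounded forests with weights at most 1 [3, Section C.11]. Their method appears to cover the sum over *all* matching forests with such weights. That sum does not give (1), since the perfect matching forests may contribute an exponentially small part of it.

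Our proof follows the canonical path method of [12]. We transform one random perfect matching forest into another along alternating paths and circuits. As in [20], these pass through the branchings by way of auxiliary pairs of vertices, and we interrupt an exchange only at such a pair. We show that the interruptions can be arranged at polynomial cost, except at pairs whose two vertices are almost interchangeable as roots. The choice between such vertices is left to the subroutine.

We borrow a parity device from McQuillan [16]. The plan of running a Markov chain on vertex sets, while a subroutine counts the matchings, occurs in Alimohammadi, Anari, Shiragur and Vuong [2].

In Section 5 we extend Schrijver's formula to arbitrary weights. Giles' algorithm for a maximum-weight matching forest takes time $O(n^2m)$, and Takazawa [22] improved this to $O(n^3)$. A reduction to the more general linear matroid parity problem is given in [21]. Our formula shows that time bounds for weighted matching carry over directly. In particular, we obtain $O(nm+n^2\log n)$.

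## 2. Root sets of branchings

For $R\subseteq V$, let $f(R)$ be the sum of $w^B$ over the branchings $B$ with $R(B)=R$. So $f(\emptyset)=0$. In this section and the next we assume:

(3) $n\ge2$; $(V,E)$ and $(V,A)$ are complete and have no parallel edges; $w$ is positive; and $f(\{v\})$ does not depend on $v$.

Section 4 shows that this is no restriction. We write $R+v$ and $R-v$ for $R\cup\{v\}$ and $R\setminus\{v\}$.

Let $L$ be the Laplacian, given by $L_{vu}:=-w(u,v)$ for $u\ne v$ and $L_{vv}:=\sum_{u\neq v} w(u,v)$. By the matrix-tree theorem [23], $f$ is a principal minor:

$$f(R)=\det L[V\setminus R]. \tag{4}$$

Consider the continuous-time Markov chain that jumps from $v$ to $u$ at rate $w(u,v)$. (See [1] for the standard facts that we use about it.) Its stationary distribution is proportional to $f(\{v\})$, and hence is uniform.

For nonempty $R$ and $v\notin R$, let $\lambda(v,R)$ be $L_{vv}$ times the probability that the chain, after leaving $v$, reaches $R$ before returning to $v$. Starting from $v$, the expected time spent at $v$ before reaching $R$ is $1/\lambda(v,R)$. It is also the $(v,v)$ entry of $L[V\setminus R]^{-1}$. So Cramer's rule gives

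$$f(R)=\lambda(v,R)\,f(R+v). \tag{5}$$

By (3) and (5), $\rho(u,v):=1/\lambda(v,\{u\})$ is symmetric. Put $\rho(v,v):=0$. The definition of $\lambda$ implies

$$\max_{r\in R}\frac1{\rho(v,r)}\le\lambda(v,R)\le\sum_{r\in R}\frac1{\rho(v,r)}. \tag{6}$$

As the stationary distribution is uniform, $n\rho(u,v)$ is the expected time to travel from $v$ to $u$ and back. Hence $\rho$ is a metric. Let $d(u,v)$ be the minimum, over all sequences of vertices from $u$ to $v$, of the largest $\rho$-distance between consecutive terms. Then

$$d\le\rho\le nd\qquad\text{and}\qquad d(u,v)\le\max\{d(u,x),d(x,v)\}\ \text{ for all }u,v,x. \tag{7}$$

(A similar bottleneck construction is applied to undirected edge weights in [18].)

Fix a number $K\ge2$. For $|R|\ge2$, the *balls* of $R$ are the sets

$$U_R(u):=\{v\in V\mid K\,d(u,v)\le d(u,r)\text{ for all }r\in R-u\}\qquad(u\in R). \tag{8}$$

Let $u,u'\in R$ be distinct. By (7), $d(v,v')=d(u,u')$ for all $v\in U_R(u)$ and $v'\in U_R(u')$. So the balls are disjoint.

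Write $R'\sim R$ if $R'$ consists of one vertex from each ball of $R$. By (7) again, $R'$ then has the same balls as $R$, so $\sim$ is an equivalence relation. Order $V$ once and for all, and let $R^*$ consist of the first vertex of each ball of $R$. Thus $R\sim R'$ if and only if $R^*=R'^*$.

**Lemma 1.** *Let $|R|,|R'|\ge2$. Then:*

(i) *if $R\sim R'$, then $f(R')\le \exp(n^3/K)f(R)$;*

(ii) *$|R^*\triangle R'^*|\le3|R\triangle R'|$.*

**Proof.** (i) First let $R=Q+u$ and $R'=Q+v$, where $u\notin Q$ and $v\in U_R(u)-u$. By (5)–(8),

$$\frac{f(Q+v)}{f(Q+u)}=\frac{\lambda(u,Q+v)}{\lambda(v,Q+u)}\le1+\sum_{r\in Q}\frac{\rho(u,v)}{\rho(u,r)}\le1+\frac{n^2}K .$$

In general, at most $n$ such replacements lead from $R$ to $R'$.

(ii) By passing through $R\cup R'$, it suffices to consider $R'=R+x$. Choose $y\in R$ with $d(x,y)$ minimum. For $u\in R-y$ we have $d(u,y)\le\max\{d(u,x),d(x,y)\}=d(u,x)$, and hence $U_{R'}(u)=U_R(u)$. So one ball is added and at most one is changed. ∎

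Next let $S\subseteq V$ with $|S|\ge2$. For distinct $u,v\in S$, let $w_S(u,v)$ be $L_{vv}$ times the probability that $u$ is the first vertex of $S$ visited after leaving $v$. These are positive weights on the complete directed graph on $S$. Their Laplacian is the Schur complement of $L[V\setminus S]$ in $L$. Define $f_S$ from $w_S$ as $f$ was defined from $w$. Then (4) and Schur's determinant formula give

$$f(R)=f(S)f_S(R)\qquad\text{for }R\subseteq S. \tag{9}$$

Put $\varepsilon:=1/(2n^2K)$. Call $\{u,v\}\subseteq S$ a *twin pair* in $S$ if

$$w_S(z,u)\le\varepsilon w_S(v,u)\quad\text{and}\quad w_S(z,v)\le\varepsilon w_S(u,v)\qquad\text{for all }z\in S\setminus\{u,v\}. \tag{10}$$

**Lemma 2.** *Let $\{u,v\}$ be a twin pair in $S$, and let $u\in R\subseteq S-v$ with $|R|\ge2$. Then $R-u+v\sim R$.*

**Proof.** Let $z\in R-u$ and $\alpha:=w_S(v,u)$. Note that $\alpha\le\lambda(u,\{v\})$.

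Consider an excursion from $u$ that reaches $z$. The case in which its next vertex in $S$ lies outside $\{u,v\}$ contributes at most $n\varepsilon\alpha$ to $\lambda(u,\{z\})$. Otherwise its next vertex in $S$ is $v$, and from $v$ it reaches $S\setminus\{u,v\}$ before $u$. By (10), the latter event has probability at most $n\varepsilon$. So $\lambda(u,\{z\})\le2n\varepsilon\alpha$, and therefore

$$d(u,v)\le\rho(u,v)\le2n\varepsilon\rho(u,z)\le d(u,z)/K .$$

Hence $v\in U_R(u)$. ∎

## 3. A random exchange property of matching forests

Choose a perfect matching forest $F$ with probability $w^F/Z$, where $Z:=Z(G,w)$. Then $F\cap E$ has the distribution

$$\pi(M):=w^Mf(VM)/Z, \tag{11}$$

which is positive precisely on the nonempty matchings. We show that two independent samples can be joined by small exchanges, without any matching being used much more often than $\pi$ prescribes. All constants implied by $O(\cdot)$ are absolute.

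**Theorem 1.** *Assume* (3), *let $K\ge2$, and let $M_1,M_2$ be independent with distribution $\pi$. Then there is a random sequence of nonempty matchings, starting with $M_1$ and ending with a matching that covers precisely $VM_2$, such that*

(12) (i) *$|(VN)^*\triangle(VN')^*|\le18$ for any two consecutive terms $N,N'$;*

(ii) *each matching $N$ occurs in the sequence with probability $O(n^{30}K^4)\,\pi(N)$.*

**Proof.** Call an ordered pair $(N_1,N_2)$ of matchings a *state*. Its *segments* are the components of $N_1\triangle N_2$ that are paths with at least one edge. To *switch* a segment is to exchange its edges between $N_1$ and $N_2$. States that arise from each other by switching segments form a *family*.

Fix a family other than $\{(\emptyset,\emptyset)\}$. Its states all have the same segments, the same product $w^{N_1}w^{N_2}$, and the same sets

$$S:=VN_1\cup VN_2,\qquad D:=VN_1\triangle VN_2 .$$

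We regard each segment as a single edge joining its ends. The segments then form a perfect matching on $D$. In a given state, call $v\in D$ *red* if $v\in VN_1$, and *blue* otherwise. Switching a segment changes the colours of its two ends.

Consider maps $\varphi:D\to S$ without fixed points, and put $w_\varphi:=\prod_{v\in D}w_S(\varphi(v),v)$. Say that $\varphi$ *fits* a state if no cycle of $\varphi$ is monochromatic in that state.

A branching on $S$ with root set $VN_1$ has one edge entering each blue vertex. A branching on $S$ with root set $VN_2$ has one edge entering each red vertex. So pairs of such branchings correspond bijectively to fitting maps. By (9), each state $x=(N_1,N_2)$ therefore satisfies

$$\pi(N_1)\pi(N_2)=\gamma\sum_{\varphi\text{ fits }x}w_\varphi , \tag{13}$$

where $\gamma:=w^{N_1}w^{N_2}f(S)^2/Z^2$ depends only on the family.

We refine (13) by the device in [16, Lemma 9]. A *pattern* $\sigma$ consists of a map $\varphi$ and, for each cycle $C$ of $\varphi$, a set $I_C\subseteq C$ of even size. Its weight is $w_\sigma:=w_\varphi\prod_C2^{2-|C|}$. It *fits* a state if each $I_C$ has an odd number of red vertices.

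A monochromatic cycle has no such subset $I_C$, and any other cycle has exactly $2^{|C|-2}$. So (13) remains true with patterns in place of maps. Given $x=(M_1,M_2)$, choose a pattern $\sigma$ fitting $x$, with probability proportional to $w_\sigma$. Then:

(14) each pair $(x,\sigma)$ such that $\sigma$ fits $x$ has probability $\gamma w_\sigma$.

We now construct the sequence from $x$ and $\sigma$.

Split each $I_C$ into pairs, called *links*, by a rule that depends only on $I_C$. At least one link in $I_C$ is bichromatic in $x$. Select one, and call it the *junction* $e_C$. (The junctions take the place of the pairs $e_K$ in [20].)

The components of the graph on $D$ formed by the segments and the links are called *units*. The components formed by the segments and the junctions are called *strands*. All of these are paths or circuits. A strand that is a circuit is a whole unit. Any other unit consists of path strands, joined by links that are not junctions.

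The *basin* of a cycle $C$ is the set of vertices from which iterating $\varphi$ leads into $C$. For each junction $e=e_C$ that is not a twin pair in $S$, choose a vertex $z_e$ as follows:

(15) if $|C|\ge3$, choose $z_e\in C\setminus e$; if $|C|=2$, choose $u_e\in e$ and $z_e\in S\setminus e$ with $w_S(z_e,u_e)>\varepsilon w_S(\varphi(u_e),u_e)$.

If $z_e$ lies in the basin of $C$, we call it the *guard* of $e$. Otherwise $e$ is *unguarded*; if in that case $z_e$ lies in the basin of a cycle $C'$, we call $e_{C'}$ the *successor* of $e$. A guard belongs to no junction, so it is an end of a path strand. Distinct junctions have distinct guards, since basins are disjoint.

Call a state *admissible* if its monochromatic junctions satisfy:

(16) (i) there are at most four of them, and none is a twin pair;

(ii) each guarded one has the colour opposite to that of its guard;

(iii) the successor relation has no cycle among the unguarded ones.

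Admissible states are useful for the following reason:

(17) if $y$ is admissible, then some map $\varphi'$ fits $y$, differs from $\varphi$ in at most four places, and satisfies $w_\varphi\le\varepsilon^{-4}w_{\varphi'}$.

To prove this, put $\varphi'(u_e):=z_e$ for each monochromatic junction $e=e_C$ with $|C|=2$, and let $\varphi'$ agree with $\varphi$ elsewhere. The inequality follows from (15).

The map $\varphi'$ leaves a basin of $\varphi$ only at a monochromatic unguarded junction. Vertices outside all basins still lead to $S\setminus D$. So by (16)(iii), each cycle of $\varphi'$ lies within the basin of a single cycle $C$ of $\varphi$. Let $e:=e_C$.

If $\varphi$ was not changed on $C$, the cycle is $C$ itself. Then either $e$ is bichromatic, or $|C|\ge3$ and $C$ contains both $e$ and its guard. If $\varphi$ was changed on $C$, the cycle must pass through $u_e$ and $z_e$, and so $z_e$ is the guard of $e$. By (16)(ii), the cycle has both colours in every case. This proves (17).

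By (13) and (17), both matchings of an admissible state are nonempty.

A *step* consists of switching all segments in a connected part of a strand, where this part contains at most two junctions that are not twin pairs. We claim:

(18) from any state in which all junctions are bichromatic, any given strand can be switched by a sequence of steps that passes only through admissible states.

We first describe how to *sweep* a subpath $Q$ of a strand, where $Q$ begins and ends with a segment. Certain junctions on $Q$ are declared *rigid*. They will include all twin pairs and all junctions whose guard lies on $Q$. The other junctions $e_1,\dots,e_{k-1}$ divide $Q$ into pieces $P_1,\dots,P_k$, numbered from left to right, with $e_i$ between $P_i$ and $P_{i+1}$.

Call $e_i$ *forward* if it is guarded and switching $P_i$ alone would give it the colour opposite to its guard. If $e_i$ is guarded but not forward, then switching $P_{i+1}$ alone has this effect. Cut $Q$ into blocks at the forward junctions. Treat the blocks from left to right, and within each block switch the pieces from right to left.

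At any moment, the monochromatic junctions on $Q$ are among the following:

- the two forward junctions bounding the current block, each with only its left piece switched;
- one junction inside the current block, with only its right piece switched.

The guards of the $e_i$ keep their colours throughout. Hence:

(19) during a sweep, at most three junctions on $Q$ are monochromatic, at most one of them is unguarded, and the guarded ones satisfy (16)(ii).

If the strand in (18) is a path, we sweep it. The rigid junctions are the twin pairs and the at most two junctions guarded by its ends. No junction is its own successor, so (19) gives admissibility.

Now let the strand be a circuit. If all its junctions are twin pairs, switch it in one step. Otherwise choose a junction $e_0$ on it that is not a twin pair, and let $Q$ be the path obtained by deleting the edge $e_0$. No guard lies on $Q$.

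Suppose that $e_0$ is unguarded. Declare rigid the twin pairs, and also the successor of $e_0$ if it has one on $Q$. Then sweep $Q$. By (19), a cycle violating (16)(iii) would have to contain $e_0$. This is impossible, since a successor of $e_0$ stays bichromatic.

Suppose that $e_0$ has a guard $z$. Let $P$ be the path strand ending at $z$, and let $z'$ be its other end. Declare rigid the twin pairs, and also the junction guarded by $z'$ if there is one on $Q$. In the sweep of $Q$, the junction $e_0$ is monochromatic only between the switches of the two end pieces, and it has a single colour during that time. If this colour is not that of $z$, or if $Q$ has only one piece, we simply sweep $Q$.

Otherwise we sweep $P$, then $Q$, and then $P$ again. The first sweep changes the colour of $z$. It changes no colour on $Q$, and no colour of a guard of a non-rigid junction on $Q$. So $Q$ is swept in the same order as it would have been before, and $e_0$ now satisfies (16)(ii). The last sweep restores $P$. This proves (18).

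Order the units by a rule that depends only on the family and on $\sigma$. Starting from $x$, treat the units in this order. Within a unit, switch the strands by (18) in their order along the unit. Call the resulting sequence of states the *route*. The sequence in the theorem consists of the first matchings of these states. At the end every colour has changed, so the last matching covers precisely $VM_2$.

To prove (12)(i), consider one step. It interchanges the colours within some bichromatic twin pairs, and it changes at most six other colours. By Lemma 2, the interchanges replace $VN_1$ by an equivalent set. So Lemma 1(ii) gives the bound $18$.

To prove (12)(ii), we show that for each state $y=(N_1,N_2)$,

$$\Pr[\,y\text{ is on the route}\,]=O(n^{22}\varepsilon^{-4})\,\pi(N_1)\pi(N_2). \tag{20}$$

Suppose that $y$ is on the route of $(x,\sigma)$. Call a link *broken* if exactly one of its ends has different colours in $x$ and $y$. Then:

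(21) at most six links are broken.

Indeed, while a path strand is being treated, the broken links are among three junctions, the two links at the ends of the strand, and the link at which the unit was opened if the unit is a circuit. While a circuit strand is being treated, they are among four junctions and the two links at the ends of the auxiliary strand $P$.

By (14), the left-hand side of (20) is the sum of $\gamma w_\sigma$ over all pairs $(x,\sigma)$ whose route contains $y$. We bound this sum in three stages.

First fix $\sigma$. Then $x$ can be recovered from $y$ and the following data: the broken links, the current unit, the unit containing $P$ (if $P$ is used), and the colour in $x$ of the first vertex of each of these units. Every other unit has been switched entirely or not at all, according to its place in the order. So there are $O(n^8)$ possibilities for $x$.

Next fix only $\varphi$. By (21), all but at most six of the sets $I_C$ have an odd number of red vertices in $y$. The exceptional cycles can be chosen in $O(n^6)$ ways. The sum of $2^{2-|C|}$ over the possible sets $I_C$ is at most $2$ for an exceptional cycle, and at most $1$ for any other. So the relevant patterns with map $\varphi$ have total weight $O(n^6)w_\varphi$.

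Finally, by (17), each relevant $\varphi$ arises from some $\varphi'$ fitting $y$ by changing at most four values, and $w_\varphi\le\varepsilon^{-4}w_{\varphi'}$. Each $\varphi'$ gives $O(n^8)$ maps in this way.

Multiplying these bounds and using (13) proves (20). Summing (20) over $N_2$ gives (12)(ii), since $\varepsilon^{-4}=16n^8K^4$. ∎

## 4. Counting matching forests

We now drop assumption (3). We make no attempt to keep the degrees of the polynomials small.

**Theorem 2.** *Suppose that an FPRAS for the number of perfect matchings in simple undirected graphs is given as a subroutine. Then there is an FPRAS for $Z(G,w)$, for all mixed graphs $G$ and all $w:E\cup A\to\mathbb Q_+$ given in binary. Moreover, if $Z(G,w)>0$, one can sample from the distribution $w^F/Z(G,w)$ on perfect matching forests, within total variation distance $\delta$, in time polynomial in the input size and $1/\delta$.*

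**Proof.** The subroutine extends to rational weights by a standard construction. Clear denominators. For an edge $uv$ of weight $k\ge1$, take an acyclic directed graph of size $O(1+\log k)$ with exactly $k$ paths from its source $u$ to its sink $v$, and subdivide all its edges. Split each inner vertex into two adjacent vertices, one taking the entering edges and one the leaving edges, and forget the directions. Of the matchings covering all inner vertices, $k$ cover both $u$ and $v$, one covers neither, and there are no others.

By Jerrum, Valiant and Vazirani [14], we can therefore also sample weighted perfect matchings approximately.

We can test whether $Z(G,w)=0$ by maximizing the number of heads of a matching forest ([10], or Section 5). So assume $Z(G,w)>0$.

It suffices to construct the sampler. Indeed, conditioning on $e\notin F$ amounts to setting $w(e):=0$. Conditioning on $e\in F$ amounts to giving weight $0$ to all other edges that share a head with $e$. So, as in [14], we can go through the edges, estimate the probabilities of the two alternatives by sampling, and condition on the more frequent one. In the end one forest $F$ remains, and the product of the estimates approximates $w^F/Z(G,w)$.

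We next arrange (3). Multiplying the weights of all edges with head $v$ by one positive number does not change the distribution. So we may take $w$ integer, and then $Z(G,w)\ge1$. Add new edges of a small weight $\eta>0$: one undirected edge for each unordered pair of vertices, and one directed edge for each ordered pair. For a suitable $\eta$ of polynomial size, a random perfect matching forest contains a new edge with probability at most $\delta$.

Merge parallel edges by adding their weights; in a sample, this is undone by a proportional random choice. Then compute the numbers $t_v:=f(\{v\})$ by (4), and for each $v$ multiply the weights of the edges with head $v$ by $t_v$. Afterwards every $f(\{v\})$ equals $\prod_ut_u$. So (3) holds.

We may assume $\delta\le1$. Put $K:=n^3/\delta$. By (4) and (5), the distances $d$ and the balls of any set can be computed in polynomial time. Let $\mathcal T$ be the collection of sets $R^*$ with $|R|$ even and positive. For $T\in\mathcal T$ define

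$$p(T):=\sum_{M:\,VM\sim T}\pi(M),\qquad h(T):=\sum_{M:\,VM\sim T}w^M .$$

Delete from $(V,E)$ the vertices outside the balls of $T$, and contract each ball. Then $h(T)$ is the weighted number of perfect matchings in the resulting graph. So the subroutine gives an estimate $\tilde h(T)$ within a factor $\exp(\delta)$. We compute it when it is first needed, and store it.

For the analysis, imagine that all estimates are drawn in advance and that the wrong ones are replaced by exact values. The actual run differs from this ideal run only if one of its polynomially many estimates fails. By taking medians, we make the probability of this at most $\delta$. So we may assume that all estimates are accurate. By Lemma 1(i),

(22) $W(T):=f(T)\tilde h(T)$ is within a factor $\exp(2\delta)$ of $Z\,p(T)$.

Run the following Markov chain on $\mathcal T$. From $T$, choose $X$ uniformly among the subsets of $V$ of size at most $18$. If $T\triangle X\in\mathcal T$, move there with probability $\frac12\min\{1,W(T\triangle X)/W(T)\}$. In all other cases stay at $T$. This chain is lazy and reversible with respect to $W$.

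Let $\mathcal A\subseteq\mathcal T$. With probability $p(\mathcal A)(1-p(\mathcal A))$, the sets $(VN)^*$ along the sequence of Theorem 1 start in $\mathcal A$ and end outside it. By (12)(ii), two given sets $T,T'$ both occur with probability $O(n^{30}K^4)\min\{p(T),p(T')\}$. With (12)(i), this gives

$$p(\mathcal A)(1-p(\mathcal A))\le O(n^{30}K^4)\sum_{\substack{T\in\mathcal A,\ T'\in\mathcal T\setminus\mathcal A\\ |T\triangle T'|\le18}}\min\{p(T),p(T')\}. \tag{23}$$

By (22) and (23), the conductance $\Phi$ of the chain satisfies $1/\Phi=O(n^{48}K^4)$.

A lazy reversible chain with least stationary probability $p_0$ is within distance $\delta$ of its stationary distribution after $O(\Phi^{-2}\log(1/(\delta p_0)))$ steps, from any starting point (see [12]). Here $\log(1/p_0)$ is polynomially bounded, since all weights are positive rationals of polynomial size. So, starting from any set $\{u,v\}^*$, we obtain in polynomial time a set $T$ whose distribution is within $O(\delta)$ of $p$.

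Now use the contracted graph to sample a matching $M$ with $VM\sim T$, approximately in proportion to $w^M$. By Lemma 1(i), the distribution of $M$ is within $O(\delta)$ of $\pi$. Finally, sample a branching $B$ with root set $VM$ in proportion to $w^B$, choosing its edges one at a time by means of (4). Then $M\cup B$ has the required distribution up to an error $O(\delta)$. Rescaling $\delta$ completes the proof. ∎

**Corollary.** *By* (2), *there is an FPRAS for each of the following, for any mixed graph $G$, any $w:E\cup A\to\mathbb Q_+$ and any $c:E\cup A\to\mathbb Q$, both given in binary:*

(i) *the sum of $w^F$ over the perfect matching forests;*

(ii) *the sum of $w^F$ over all matching forests;*

(iii) *the number of matching forests $F$ maximizing $c(F):=\sum_{e\in F}c(e)$.*

**Proof.** Part (i) follows from (2) and Theorem 2.

For (ii), add two vertices $a,b$, the undirected edge $ab$, and the directed edges $(a,v)$ for $v\in V$, all of weight $1$. Each matching forest of $G$ extends uniquely, by new edges, to a perfect matching forest of the new graph, and all perfect ones arise in this way.

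For (iii), recall that the matching forest polytope is full-dimensional, that one can optimize over it in polynomial time, and that its facets are given by inequalities with coefficients in $\{0,\pm1\}$ [10]. By [11, Section 6.5], we can find in polynomial time an optimum dual solution for $c$ supported on at most $m$ facet inequalities. Let $c'$ be the sum of the coefficient vectors of the inequalities in its support. Then $c'$ is integer and $|c'(e)|\le m$ for each $e$. By complementary slackness, $c'$ has the same maximizers as $c$.

Apply (ii) with $w(e):=t^{c'(e)}$, where $t:=\lceil2^m/\delta\rceil$. The sum divided by $t^{\max_F c'(F)}$ exceeds the number of maximizers by at most $\delta$. ∎

## 5. The maximum weight of a matching forest

For optimization, one undirected graph is enough. This section does not depend on the previous three, or on (2).

Let $c:E\cup A\to\mathbb Q$, and let $\mu$ be the maximum of $0$ and the values $c(a)$ for $a\in A$. Add a vertex $s$ and directed edges $(s,v)$ of weight $0$ for all $v\in V$. Give each directed edge $a$ the length $\ell(a):=\mu-c(a)\ge0$.

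We run the shortest arborescence algorithm of Chu and Liu [4] and Edmonds [6], keeping the dual variables as in Fulkerson [7]. It builds a laminar family $\mathcal L$, starting with the singletons of $V$. When a set $U$ joins $\mathcal L$, select an edge entering $U$ of least current length $z(U)$, and subtract $z(U)$ from the current lengths of all edges entering $U$. When the selected edges of some maximal members form a directed circuit on these members, add their union to $\mathcal L$ and call them its *children*. At termination:

(24) (i) $z\ge0$, and $\sum_{U:\,a\text{ enters }U}z(U)\le\ell(a)$ for each directed edge $a$, with equality if $a$ is selected;

(ii) the selected edges of the children of any nonsingleton member form a directed circuit on these children;

(iii) the selected edges of the maximal members form an arborescence, rooted at $s$, on these members and $s$.

All this takes time $O(m+n\log n)$ in the implementation of Gabow, Galil, Spencer and Tarjan [9].

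Put $q(v):=\mu-\sum_{U\ni v}z(U)$. Choose a forest $J$ on $V$ in which each $U\in\mathcal L$ induces a tree. For instance, for each nonsingleton member, choose one vertex in each child and join these vertices by a path. Define a weighted undirected graph $H$ as follows:

(25) give each edge $e=uv$ of $(V,E)$ the weight $c(e)-q(u)-q(v)$; for each edge $uv$ of $J$, add a new vertex, its *midpoint*, and join it to $u$ and to $v$ by edges of weight $\sum_{U\supseteq\{u,v\}}z(U)$.

So $H$ has fewer than $2n$ vertices and fewer than $|E|+2n$ edges. Let $\nu(H)$ be the maximum weight of a matching in $H$.

**Theorem 3.** *For any mixed graph $G$ and any $c:E\cup A\to\mathbb Q$, the maximum weight of a matching forest is $\nu(H)+q(V)$.*

**Proof.** For $R\subseteq V$, let $g(R)$ be the maximum weight of a branching $B$ in $(V,A)$ with $R\subseteq R(B)$. Functions of this kind are known to be discretely concave (cf. [17]). We need an explicit expression, which comes from the fact that the same $z$ serves for every $R$:

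(26) the minimum length of a branching on $V+s$ with root set $R+s$ is $\sum_{U:\,U\cap R=\emptyset}z(U)$.

Such a branching enters each member disjoint from $R$, so (24)(i) gives the lower bound. For the upper bound we show:

(27) for $U\in\mathcal L$ and $\emptyset\ne X\subseteq U$, there is a branching on $U$ with root set $X$, consisting of selected edges, that enters each member $U'\subseteq U$ once if $U'\cap X=\emptyset$, and not at all otherwise.

This is trivial if $|U|=1$. Otherwise, apply induction to each child that meets $X$, using its intersection with $X$. For each other child, take its selected edge, and apply induction with the head of that edge as the only root. At least one edge of the circuit in (24)(ii) is omitted, so the union is a branching. It has the required properties, proving (27).

The same construction applied to the maximal members, with $R$ in place of $X$ and (24)(iii) in place of (24)(ii), proves (26).

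Define $r_U(R):=|U|-\max\{1,|U\cap R|\}$. The branchings in (26) have $|V\setminus R|$ edges. Deleting $s$ turns them into the branchings in the definition of $g(R)$. Hence

$$g(R)=\mu|V\setminus R|-\sum_{U:\,U\cap R=\emptyset}z(U)=q(V\setminus R)+\sum_{U\in\mathcal L}z(U)r_U(R). \tag{28}$$

We next show:

(29) the maximum weight of a matching in $H$ that uses no edge of $E$ and covers no vertex of $R$ is $\sum_Uz(U)r_U(R)$.

Let $J_U$ be the set of midpoints of the edges of $J$ inside $U$. A matching as in (29) that covers the set $Y$ of midpoints has weight $\sum_Uz(U)|Y\cap J_U|$. The possible sets $Y$ are the independent sets of a transversal matroid.

In this matroid $J_U$ has rank $r_U(R)$. Indeed, its rank is at most $\min\{|U|-1,|U\setminus R|\}=r_U(R)$. To attain this, root the tree on $U$ at a vertex of $R$ if there is one, and arbitrarily otherwise. Then match each non-root vertex of $U\setminus R$ to the midpoint of the edge towards its parent.

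Now construct bases of the sets $J_U$, from small $U$ to large $U$. Bases belonging to disjoint members are matched into disjoint vertex sets, so their union is independent. Hence the union of the bases for the children of $U$ extends to a basis of $J_U$. The union $Y$ of the bases for the maximal members then satisfies $|Y\cap J_U|=r_U(R)$ for all $U$. This proves (29).

By (28) and (29), the best matching in $H$ whose intersection with $E$ is $M$ has weight

$$c(M)-q(VM)+\sum_Uz(U)r_U(VM)=c(M)+g(VM)-q(V).$$

The best matching forest whose intersection with $E$ is $M$ has weight $c(M)+g(VM)$. Maximizing over $M$ proves the theorem. ∎

To find an optimum matching forest, let $M$ be the intersection of $E$ with a maximum-weight matching of $H$. Delete the directed edges with head in $VM$, and add to $M$ a maximum-weight branching among the remaining ones. Apart from the matching problem, this takes time $O(m+n\log n)$.

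Gabow's matching algorithm [8] therefore gives total time $O(nm+n^2\log n)$. If $c$ is integer and $|c(e)|\le N$ for all $e$, then (24)(i), applied to the edges $(s,v)$, shows that the weights of $H$ are integers of absolute value at most $3N$. The algorithm of Duan, Pettie and Su [5] then gives total time $O((m+n)\sqrt n\log(nN))$.
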